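# THE CRITICAL LOAD FOR SPURIOUS MEMORIES IN THE HOPFIELD MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limiting free energy of the Hopfield model as a function of the overlaps with all the patterns, and call a well of this function spurious if it involves two or more patterns. We prove that the supremum of the loads at which a spurious well exists, at some positive temperature, lies in [0.029, 0.032]. From load 0.032 on, at every positive temperature, the only wells are the retrieval states and the state with no overlap. The last spurious wells to disappear involve exactly three patterns. Above load 1/20, reducing any overlap other than the largest always increases the Gibbs weight, which identifies the barrier between two memories in overlap space. We assume neither replica symmetry nor any symmetry of the mixture. The proof starts from the free energy formulas of Zhou and of Ali, Boursier, Chen, Ho, Issa and Mourrat.

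**Contents**

1. Introduction
2. The landscape and its gradient
3. Replacing a sign by a uniform variable
4. Excluding mixtures
5. A mixture well below load 0.029

## 1. Introduction

Given independent uniform patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$, the Hopfield model [9] assigns to $\sigma\in\{-1,1\}^N$ the energy

$$H_N(\sigma)=-\frac N2\sum_{\mu\le M}m_\mu(\sigma)^2,\qquad m_\mu(\sigma)=\frac{\xi^\mu\cdot\sigma}{N}.$$

We let $M/N\to\alpha>0$ and write $\beta=1/T$. A good memory should have a well at each pattern, and no wells at combinations of patterns. Zhou [14] proved that, at zero temperature, the first requirement holds up to load 0.1382 and fails beyond a narrow bracket around this value.

The second requirement fails at small load. The majority vote of three patterns has overlap close to $1/2$ with each of them, and it has a well of its own [2]. Spurious memories have been a concern since the model was introduced [10]. Amit, Gutfreund and Sompolinsky predicted, within replica symmetry, that this particular mixture disappears near load 0.03 [3]. There are, however, infinitely many other candidates, with any number of patterns and unequal overlaps.

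We prove that all of them are gone at load 0.032, and that a mixture of three patterns survives up to 0.029. Thus, at low temperature, both requirements hold on more than three quarters of the interval of loads below the critical capacity.

Two difficulties have to be overcome. The Jensen inequality of [1, 14] compares a mixture with a distant pure state, so it says nothing about local optimality. Moreover, the free energy is an infimum over a Parisi measure, and freezing that measure gives an upper bound on the second variation, whereas instability needs a lower bound. We therefore work with first derivatives. They depend on the Parisi measure only through one concave function, and we prove inequalities that hold for every such function.

### 1.1. Free energy at fixed overlaps

Let $\eta$ be uniform on $\{-1,1\}^k$. The possible overlaps with $k$ patterns form the polytope

$$\mathcal D_k=\{\omega(t)\ :\ t:\{-1,1\}^k\to[-1,1]\text{ odd}\},\qquad \omega(t):=\mathbb E[\eta\,t(\eta)].$$

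It is invariant under permutations and sign changes, and its points satisfy $|\omega_i|+|\omega_j|\le1$ for $i\ne j$. We pad vectors with zeros and give $\mathcal D=\bigcup_k\mathcal D_k$ the norm $\|\cdot\|_\infty$. The Euclidean norm is $|\cdot|$, and $\mathsf e_\mu$ denotes a coordinate vector.

Let $\zeta$ be a probability measure with compact support in $[0,1)$. For $v>0$ put $\tau=\alpha\beta v/2$, and let $\phi$ solve the Parisi equation

$$-\partial_s\phi=\tau\big(\partial_x^2\phi+\zeta([0,s])(\partial_x\phi)^2\big),\qquad \phi(1,\cdot)=\log\cosh.\tag{1.1}$$

We set

$$\delta(s)=\int_s^1\zeta([0,r])\,dr,\qquad \mathcal E(\zeta)=\frac12\int_0^1\Big(\frac1{\delta(s)}-\frac1{1-s}\Big)ds,\qquad \mathrm{rad}(v)=\frac\alpha2(1+\log v-v).$$

For $\omega\in\mathcal D_k$, define $F(\omega)=\sup_{v>0}F_v(\omega)$, where

$$F_v(\omega)=\frac\be2|\omega|^2+\mathrm{rad}(v)+\inf_{\zeta,\ \lambda\in\mathbb R^k}\big\{\alpha\mathcal E(\zeta)+\mathbb E\phi(0,\lambda\cdot\eta)-\lambda\cdot\omega\big\}.\tag{1.2}$$

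In (1.2) the first term is $\beta|\omega|^2/2$. Since $\phi(0,\cdot)$ is even and convex, padding with zeros does not change $F$. The function $\Lambda(m):=F(m\mathsf e_1)$ is the one-pattern profile of [14, (1.6)].

**Theorem 1.1** (Free energy at fixed overlaps). *Let $\alpha,T>0$, and for $\omega\in\mathbb R^M$ put*

$$Z_N(\omega,\varepsilon)=2^{-N}\sum_{\sigma:\ \max_{\mu\le M}|m_\mu(\sigma)-\omega_\mu|\le\varepsilon}e^{-\beta H_N(\sigma)}.$$

*Fix $k$, $\omega\in\mathcal D_k$ and $\kappa>0$. For every sufficiently small $\varepsilon>0$, with probability tending to one,*

$$\Big|\frac1N\log Z_N\Big(\sum_{j\le k}\omega_j\mathsf e_{\mu_j},\varepsilon\Big)-F(\omega)\Big|\le\kappa$$

*simultaneously for all distinct $\mu_1,\dots,\mu_k\le M$.*

Since $F$ is the logarithm of a weight, a *well* is a local maximum of $F$ on $\mathcal D$, strict or not. It is *spurious* if it has at least two nonzero coordinates. The critical load for spurious memories is

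$$\alpha_{\rm sp}:=\sup\{\alpha>0:\ F\text{ has a spurious well for some }T>0\}.$$

### 1.2. Secondary overlaps

Above load $1/20$, we can describe the landscape globally.

**Theorem 1.2** (Secondary overlaps). *Let $\alpha>1/20$, $T>0$ and $c_\alpha=(\sqrt\alpha-1/\sqrt{20})/(1+\sqrt\alpha)$. Consider a segment in $\mathcal D$ along which every $|\omega_j|$ is nonincreasing, and on which every nonconstant coordinate satisfies $|\omega_j|\le\max_{i\ne j}|\omega_i|$. Then $F(\omega)+c_\alpha\beta|\omega|^2/2$ is nondecreasing along the segment. In particular, for all $\omega\in\mathcal D$,*

$$F(\omega)\le\Lambda(\|\omega\|_\infty)-\frac{c_\alpha\beta}2\big(|\omega|^2-\|\omega\|_\infty^2\big).\tag{1.3}$$

In [14], the free energy $\Lambda^{\rm R}(m)$ at fixed overlap with one pattern, the others being free, is a supremum over an unbounded number of retained patterns. Theorem 1.2 resolves this supremum.

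**Corollary 1.3.** *Let $\alpha>1/20$ and $T>0$.*

(a) *$\Lambda^{\rm R}(m)=\max_{m'}F(m,m')$ for all $m$, and $\Lambda^{\rm R}=\Lambda$ on $[1/2,1]$.*

(b) *Let $m_*\in(0,1]$. Among continuous paths in $\mathcal D$ from $m_*\mathsf e_1$ to $m_*\mathsf e_2$, the largest possible value of $\min F$ is $\min_{[0,m_*]}\Lambda$. It is attained by the path that follows the two axes through the origin.*

### 1.3. Main theorem

**Theorem 1.4** (Critical load). *We have $0.029\le\alpha_{\rm sp}\le0.032$. More precisely:*

(a) *If $\alpha\ge0.032$ and $T>0$, the wells are exactly the origin and the points $\pm m\mathsf e_\mu$, where $m>0$ is a local maximum of $\Lambda$.*

(b) *If $0<\alpha\le0.029$, there is $T_0(\alpha)>0$ such that, for $0<T\le T_0(\alpha)$, some well has three nonzero coordinates, each within $0.013$ of $1/2$.*

(c) *If $\alpha>9/320=0.028125$ and $T>0$, every spurious well has exactly three nonzero coordinates.*

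(d) *The zero-temperature landscape $e=\lim_{\beta\to\infty}F/\beta$ has no strict local maximum with two or more nonzero coordinates when $\alpha\ge0.032$.*

By [14, Theorems 7.9, 5.16(d) and 4.12], for each $\alpha\le0.138$ the function $\Lambda$ has a local maximum at some $m>0$ once $T$ is small. So for $0.032\le\alpha\le0.138$ and small $T$, every pattern has a well and no mixture has one.

### 1.4. Relation to prior work

Mixture states were found in [2] for finitely many patterns. Rigorous energy barriers at small load go back to Newman [12], and Gayrard [7] constructs large families of mixed memories. Bovier and Gayrard [5] show that, at small load and low temperature, the Gibbs measure concentrates near the patterns. We know of no earlier theorem that excludes spurious wells at a load where retrieval is possible.

The closest results are the merging inequalities of [1, Theorem 1.4] and [14, Theorem 1.1(c)], which give

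$$F(\omega)\le\Lambda(|\omega|).\tag{1.4}$$

They hold at every load, including those at which spurious wells exist.

Formula (1.2) and Theorem 1.1 are adaptations of these two preprints, on which our proofs depend. For one pattern, the identity of Proposition 2.2 is implicit in [14, Section 4]. The replacement of a sign by a uniform variable is the zero-bias transformation of Goldstein and Reinert [8], and we use Erdős's form of the Littlewood–Offord inequality [6]. The new part is Sections 3 to 5.

### 1.5. Comparison with physics

Let $\mathsf g$ and $\mathsf G$ be the standard normal density and distribution function. At $T=0$, the replica symmetric equations of [3] for the symmetric mixture of three patterns have a solution up to the load

$$\Big[\max_{a>0}\Big(\frac{\mathsf G(a)+\mathsf G(3a)-1}{2a}-\frac32\mathsf g(a)-\frac12\mathsf g(3a)\Big)\Big]^2\approx0.030,$$

which lies in our interval. As in [14], our wells are those of the limiting free energy at fixed overlaps. We make no claim about single-flip local minima of $H_N$, or about a dynamics.

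### 1.6. Outline of the proof

Below the first level of the Parisi measure, equation (1.1) is the heat equation. This gives the gradient of $F$ a replica symmetric form, with $\tanh$ replaced by an unknown concave function (Section 2).

The sign of each partial derivative is then decided by the effect of replacing one sign in a Rademacher sum by a uniform variable. Any larger overlap spreads out that sum and halves the effect, which proves Theorem 1.2 (Section 3).

The same bound excludes mixtures of four or more patterns, and two patterns never form a well. For three patterns, we treat the asymmetric and symmetric cases separately (Section 4). Section 5 constructs the well near the majority vote.

## 2. The landscape and its gradient

In this section, we identify $F$ as a limit and compute its derivatives. Throughout, $z$ is an independent standard Gaussian variable.

### 2.1. Quoted facts

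For odd $t$, let

$$\mathcal F_k(t)=\frac\beta2|\omega(t)|^2+\sup_{v>0}\Big\{\mathrm{rad}(v)+\inf_\zeta\Big[\alpha\mathcal E(\zeta)+\mathbb E\inf_x\big(\phi(0,x)-x\,t(\eta)\big)\Big]\Big\}.$$

This is the function $\mathcal F_k$ of [14, (1.8), (2.7), (2.13)], with $t$ restricted to $\eta_1=1$. Consider the model with $k$ binary patterns and Gaussian remaining patterns. By [14, Theorem 2.3], the following hold.

- When the sites of type $\eta$ are constrained to have magnetization $t(\eta)$, the expected free energy converges to $\mathcal F_k(t)$, uniformly in $t$.
- The supremum over $v$ is attained. The infimum is attained at a measure supported in $[0,\beta v/(1+\beta v)]$.
- $\mathcal F_k(t)+\mathbb EI(t(\eta))$ is Lipschitz, where $I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$.

Also, $\mathcal F_k/\beta$ converges as $\beta\to\infty$, uniformly in $k$ and $t$ [14, proof of Lemma 5.14].

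We use three standard properties of (1.1); see [4, 11] and [14, Lemma 4.8 and its proof].

**(P1)** For each $s$, the function $\phi(s,\cdot)$ is smooth, even and strictly convex, and is at least $\log\cosh$. Its derivative takes values in $(-1,1)$ and is concave on $[0,\infty)$.

**(P2)** $\phi(0,x)$ is jointly convex in $(\zeta,x)$.

**(P3)** Let $dY_s=2\tau\zeta([0,s])\partial_x\phi(s,Y_s)ds+\sqrt{2\tau}\,dB_s$, with $Y_0=\lambda\cdot\eta$, and put $u(s)=\mathbb E\,\partial_x\phi(s,Y_s)^2$. Then $u$ is continuous, and

$$\mathbb E\,\partial_x^2\phi(0,Y_0)=1-\int u\,d\zeta,\qquad \partial_\tau\mathbb E\phi(0,Y_0)=1-\int s\,u(s)\,d\zeta(s).$$

Both expressions are continuous in $(\zeta,\tau,\lambda)$. The derivative of $\mathbb E\phi(0,Y_0)$ in the direction $\zeta'-\zeta$ is $\tau\int_0^1(\zeta'-\zeta)([0,s])\,u(s)\,ds$.

### 2.2. The limit

**Lemma 2.1.** *We have $F(\omega)=\max\{\mathcal F_k(t):\omega(t)=\omega\}$, the supremum over $v$ defining $F$ is attained, and $F$ is continuous on $\mathcal D_k$. Moreover:*

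(a) *If $\omega$ is a boundary point of $\mathcal D_k$ and $\omega^\circ$ an interior point, then $F(\omega+\varepsilon(\omega^\circ-\omega))>F(\omega)$ for small $\varepsilon>0$.*

(b) *For interior $\omega$, the minimizer $(\zeta,\lambda)$ in (1.2) is unique, $F_v(\omega)$ is $C^1$ in $(v,\omega)$, and $\nabla_\omega F_v=\beta\omega-\lambda$.*

*Proof.* Fix $v$. The square bracket in the definition of $\mathcal F_k$ is continuous, concave in $t$, and convex in $\zeta$, on the compact set of measures supported in $[0,\beta v/(1+\beta v)]$. Sion's theorem [13] exchanges the minimum over this set with the maximum over the fiber $\{\omega(t)=\omega\}$. For fixed $\zeta$, convex duality gives

$$\max_{\omega(t)=\omega}\mathbb E\inf_x\big(\phi(0,x)-x\,t(\eta)\big)=\inf_\lambda\big\{\mathbb E\phi(0,\lambda\cdot\eta)-\lambda\cdot\omega\big\}.$$

This proves the formula, and shows that the infimum in (1.2) may be restricted to the same compact set. A value of $v$ optimal for a maximizing $t$ is optimal for $F$. The fibers of a linear map on a polytope vary continuously, so $F$ is continuous.

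(a) Let $t$ be optimal for $\omega$. Some coordinate of $t$ equals $\pm1$, while $\omega^\circ=\omega(t^\circ)$ for some $t^\circ$ with values in $(-1,1)$. Moving $t$ by $\varepsilon(t^\circ-t)$ lowers $\mathbb EI(t(\eta))$ by order $\varepsilon\log(1/\varepsilon)$. This dominates the change of the Lipschitz part.

(b) For interior $\omega$ there is $c>0$, locally uniform in $\omega$, with $\mathbb E|\lambda\cdot\eta|-\lambda\cdot\omega\ge c|\lambda|$. By (P1), $\lambda$ may therefore be restricted to a compact set. Uniqueness follows from (P2) and the strict convexity of $\mathcal E$ and $\phi(0,\cdot)$. The envelope theorem and (P3) give the rest. □

*Proof of Theorem 1.1.* Take first $\mu_j=j$. With probability $1-O(e^{-N^{1/3}})$, the type counts of the first $k$ patterns are within $N^{2/3}$ of their means. Condition on such patterns. Let $A$ be the $N\times(M-k)$ matrix of the others, and put

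$$w(\sigma)=\mathbf 1\Big\{\max_{j\le k}|m_j(\sigma)-\omega_j|\le\varepsilon\Big\}\exp\Big(\frac{\beta N}2\sum_{j\le k}m_j(\sigma)^2\Big),$$

$$Z^{\theta}=2^{-N}\sum_\sigma w(\sigma)\int_{|x|\le L\sqrt N,\ \|x\|_\infty\le\theta\sqrt N}\exp\big(\sqrt{\beta/N}\,\sigma^TAx\big)\,d\gamma(x),$$

where $\gamma$ is the standard Gaussian measure, $L$ is a large constant and $\theta\le1$.

By [1, Lemma 6.1 and (6.20)], as stated in [14, Subsection 3.3], making $A$ Gaussian and removing the cutoff changes $N^{-1}\mathbb E\log Z^\theta$ by $O(\theta^2)+o(1)$. Split the resulting sum into its polynomially many type slices, as in the proof of [14, Lemma 3.3]. By Lemma 2.1, its expected free energy tends to $F(\omega)$ as $N\to\infty$ and then $\varepsilon\to0$. Also, $N^{-1}\log Z^\theta$ is convex and $L\sqrt{\beta/N}$-Lipschitz in $A$, so it concentrates with exponentially small failure probability. It remains to compare $Z^\theta$ with $Z_N(\omega,\varepsilon)$.

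For fixed $\sigma$, the integrand is proportional to a standard Gaussian density centered at $(\sqrt{\beta N}m_\mu(\sigma))_{\mu>k}$. Take $\theta=2\sqrt\beta\varepsilon$. The event $\|A\|_{\rm op}\le C\sqrt N$ fails with exponentially small probability. On this event, the cutoff keeps at least half of the mass for each $\sigma$ counted in $Z_N(\omega,\varepsilon)$. Hence $Z_N(\omega,\varepsilon)\le2Z^\theta$.

Now take $\theta=\varepsilon^2/(8\sqrt\beta)$. Deleting the term of a pattern $\mu>k$ changes the exponent by at most $\sqrt\beta\theta N$, and makes the measure independent of $\xi^\mu$. By Hoeffding's inequality, the expected fraction of $Z^\theta$ carried by $\{|m_\mu|>\varepsilon\}$ is at most

$$2e^{2\sqrt\beta\theta N-\varepsilon^2N/2}=2e^{-\varepsilon^2N/4}.$$

Hence $Z^\theta\le2Z_N(\omega,\varepsilon)$, except with exponentially small probability. All the failure probabilities allow a union bound over the at most $M^k$ choices of indices. □

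### 2.3. The first level

Let $\omega\ne0$ be interior to $\mathcal D_k$. Choose any optimal $v$, and let $(\zeta,\lambda)$ be the minimizer. With $s_0=\min\operatorname{supp}\zeta$, put

$$y=\lambda/\beta,\qquad \varsigma=\sqrt{2\tau s_0}/\beta.$$

We will see that $\varsigma>0$. In units of the noise $\varsigma$, define

$$a=y/\varsigma,\qquad S=a\cdot\eta,\qquad X=S+z,$$

$$f(x)=\varsigma^{-1}\partial_x\phi(s_0,\beta\varsigma x),\qquad \mathcal M(x)=\mathbb Ef(x+z),$$

$$\chi=\mathbb Ef'(X)=\mathbb E\mathcal M'(S),\qquad q=\mathbb Ef(X)^2.$$

**Proposition 2.2.** *The function $f$ is odd, bounded, increasing, and concave on $[0,\infty)$, and $\mathcal M$ is strictly concave on $[0,\infty)$. We have*

$$\nabla F_v(\omega)=\beta(\omega-y),\qquad \omega=\varsigma\,\mathbb E[\eta\,\mathcal M(S)],\qquad 1-\chi=\sqrt{\alpha q}.\tag{2.1}$$

*With $q_0=\varsigma^2q\le1$ and $\bar\varsigma=\varsigma/\sqrt{q_0}$,*

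$$\mathbb E\tanh\big(\beta(x+\bar\varsigma z)\big)\le\partial_x\phi(0,\beta x)\le2\mathsf G(x/\varsigma)-1\qquad(x\ge0).\tag{2.2}$$

*Finally, $a_j$ has the sign of $\omega_j$, and the $|a_j|$ are ordered as the $|\omega_j|$.*

*Proof.* Stationarity in $\lambda$ gives $\omega=\mathbb E[\eta\,\partial_x\phi(0,\lambda\cdot\eta)]$, so $u(0)>0$. Put $R(s)=\int_0^s\delta^{-2}$. By (P3), the derivative of the objective in (1.2) in the direction $\zeta'-\zeta$ is

$$\frac\alpha2\int_0^1(\zeta'-\zeta)([0,s])\,\big(\beta v\,u(s)-R(s)\big)\,ds.$$

Taking point masses for $\zeta'$ shows that $\zeta$ is supported on the maximizers of $s\mapsto\int_0^s(\beta vu-R)$. This function has positive derivative at $0$. Therefore $s_0>0$, and

$$\beta v\,u=R\quad\text{on }\operatorname{supp}\zeta.\tag{2.3}$$

On $[0,s_0]$, equation (1.1) is the heat equation. Hence $\partial_x\phi(0,\beta\varsigma x)=\varsigma\mathcal M(x)$, $u(s_0)=q_0$, and $\chi=\beta(1-\int u\,d\zeta)$. This gives the first two identities in (2.1).

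For the third, note that $\int_{(r,1)}(1-s)\,d\zeta(s)=\delta(r)+(1-r)\delta'(r)$ for almost every $r$. By Fubini,

$$\int(1-s)R(s)\,d\zeta(s)=-\int_0^1\frac{d}{dr}\Big(\frac{1-r}{\delta(r)}\Big)dr=\frac1{\delta(0)}-1.$$

Stationarity in $v$, with (P3) and (2.3), now reads

$$0=\frac1v-1+\beta\Big(1-\int su\,d\zeta\Big)=\frac1v-1+\chi+\frac1v\Big(\frac1{\delta(0)}-1\Big).$$

So $1-\chi=1/(v\delta(0))$. At $s_0$, (2.3) gives $s_0=\beta vq_0\delta(0)^2$. Hence $\varsigma^2=\alpha v^2\delta(0)^2q_0$, which is the third identity.

Let $s_1=\max\operatorname{supp}\zeta$. Then $s_1/\delta(0)^2\le R(s_1)\le\beta v$, so $s_1\le s_0/q_0$. At time $s_1$ we have $\partial_x\phi=\tanh$. Below $s_1$, the odd function $\partial_x\phi$ solves the heat equation with a source that is nonnegative on $x\ge0$. So it dominates the heat flow of $\tanh$ there, and that flow decreases with time. This is the lower bound in (2.2). The upper bound holds because $\varsigma f$ is odd and bounded by $1$.

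For $x>0$, we have $\mathcal M''(x)=\int_0^\infty f''(t)[\mathsf g(x-t)-\mathsf g(x+t)]\,dt<0$. Finally, as $\mathcal M$ is increasing, $\mathbb E[\eta_j\mathcal M(S)]$ has the sign of $a_j$, and $\mathbb E[(\eta_i\pm\eta_j)\mathcal M(S)]$ has the sign of $a_i\pm a_j$. □

The optimal $v$ need not be unique, but $F\ge F_v$ with equality at $\omega$. We will use two consequences.

- At a nonzero interior local maximum of $F$, we have $\omega=y$.
- *(Ascent principle.)* Let $\omega(\theta)$, $0\le\theta\le1$, be a $C^1$ curve in the interior of $\mathcal D_k$, and let $G$ be $C^1$. If $\beta(\omega-y)\cdot\omega'+G'>0$ on $(0,1)$, then $F(\omega(\theta))+G(\theta)$ is strictly increasing.

Indeed, in the second statement, the maximum on a closed subinterval of $(0,1]$ can only be attained at its right end.

## 3. Replacing a sign by a uniform variable

In this section, we bound the ratio $\omega_j/y_j$, uniformly over the unknown function $f$.

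By symmetry, assume that the coordinates of $\omega$ are nonnegative, and fix $j$ with $\omega_j>0$. Let $U$ be an independent variable uniform on $[-1,1]$, and put

$$S'=S-a_j\eta_j,\qquad V=S'+a_jU+z.$$

Averaging over $\eta_j$ gives $\omega_j/y_j=\mathbb E[\eta_jf(X)]/a_j=\mathbb Ef'(V)$. With (2.1),

$$1-\frac{\omega_j}{y_j}=\sqrt{\alpha q}-\big(\mathbb Ef'(V)-\mathbb Ef'(X)\big).\tag{3.1}$$

The last bracket is linear in $f$, and $\sqrt q$ is the $L^2$ norm of $f(X)$. We will bound the first by a multiple of the second.

### 3.1. A Gaussian ratio

For a scalar $a>0$, let

$$\vartheta(a)=\frac{2a\,\mathsf g(a)}{2\mathsf G(a)-1}=\Big(\int_0^1e^{a^2(1-r^2)/2}dr\Big)^{-1},\qquad \ell(x)=5.37x-0.726.$$

Apart from crude tail bounds, the following are the only Gaussian values that we need.

| $a$ | 1.09 | 1.4 | 1.8 | 2.28 | 2.29 | 2.4 |
|---|---|---|---|---|---|---|
| $\mathsf g(a)$ | 0.220251 | 0.149727 | 0.078950 | 0.029655 | 0.028985 | 0.022395 |
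| $\mathsf G(a)$ | 0.862143 | 0.919243 | 0.964070 | 0.988696 | 0.988989 | 0.991802 |

**Lemma 3.1.** *Let $a>0$.*

(a) *If $\psi$ is a positive mixture of translates of $\mathsf g$, then for every $s$,*

$$\frac{\psi(s-a)+\psi(s+a)}2\ge\frac{\vartheta(a)}{2a}\int_{s-a}^{s+a}\psi.$$

(b) *If $0\le x\le1-\vartheta(a)$, then $a^2\ge\max\{3x,\ \ell(x),\ 8.31x-2.53\}$.*

(c) *For the same $x$, we have $15x^2\le(1+2x)a^2$.*

*Proof.* (a) For $\psi=\mathsf g$, the left side is $\mathsf g(s)e^{-a^2/2}\cosh(sa)$. The mean of $\psi$ over the interval is $\mathsf g(s)\int_0^1e^{-a^2r^2/2}\cosh(sar)\,dr$. Now bound $\cosh(sar)$ by $\cosh(sa)$.

(b) Regard $\vartheta$ as a function of $b=a^2$. It equals $1/\mathbb Ee^{bW}$, where $W=(1-U^2)/2\in[0,1/2]$. Under the tilted law, $\vartheta''/\vartheta$ is the squared mean of $W$ minus its variance, which is at least $1/9-1/16$. So $\vartheta$ is convex in $b$.

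Differentiation gives $2b\vartheta'=\vartheta(1-b-\vartheta)$. At $a=0$, $1.4$ and $1.8$, the values of $(\vartheta,\vartheta')$ are, to five places,

$$(1,-1/3),\qquad(0.49999,-0.18622),\qquad(0.30623,-0.12033).$$

The three tangent lines give the three bounds.

(c) Use the three bounds of (b) on $[0,1/3]$, $[1/3,0.62]$ and $[0.62,1]$, respectively. The required inequalities become

$$3x-9x^2\ge0,\qquad -4.26x^2+3.918x-0.726\ge0,\qquad 1.62x^2+3.25x-2.53\ge0.$$

Each holds at the ends of its interval. The first two polynomials are concave, and the third is increasing. □

### 3.2. The main inequality

**Proposition 3.2.** *Suppose that $\mathbb P(S'\in I)\le Q$ for every open interval $I$ of length $2a_j$. Then*

$$\mathbb Ef'(V)-\mathbb Ef'(X)\le Q\sqrt{q/5}.$$

*Proof.* Put $\vartheta=\vartheta(a_j)$, $b=Q/a_j$ and $\gamma=b(1-\vartheta)/\sqrt{1-2\vartheta/3}$. Lemma 3.1(c), with $x=1-\vartheta$, gives $\gamma^2\le Q^2/5$. After multiplying $f$ by a constant so that $\mathbb Ef(X)^2=1$, it is enough to prove

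$$\mathbb Ef'(V)-\mathbb Ef'(X)-\frac\gamma2\mathbb Ef(X)^2\le\frac\gamma2.\tag{3.2}$$

By Lemma 3.1(a), the law of $X$ is $\vartheta\,\mathrm{Law}(V)+(1-\vartheta)\pi$ for some probability measure $\pi$. The left side of (3.2) equals

$$\mathbb E\Big[(1-\vartheta)f'(V)-\frac{\gamma\vartheta}2f(V)^2\Big]-(1-\vartheta)\int\Big(f'+\frac\gamma2f^2\Big)d\pi.$$

The first integrand is nonincreasing in $|V|$, and the density of $|V|$ is at most $b$. So its expectation is at most its mean over $[0,1/b]$. Put $A=f(1/b)$. By concavity, $f(x)\ge Abx$ on that interval, and the mean is at most $(1-\vartheta)bA-\gamma\vartheta A^2/6$.

For the second integral, let $x\ge0$ and $\theta=\min\{f(x),A\}$. Concavity gives $f'(x)\ge b(A-\theta)$, so

$$f'(x)+\frac\gamma2f(x)^2\ge b(A-\theta)+\frac\gamma2\theta^2.$$

Since $\theta\le A$, the left side of (3.2) is at most

$$\sup_{\theta\ge0}\Big\{(1-\vartheta)b\theta-\frac\gamma2\Big(1-\frac{2\vartheta}3\Big)\theta^2\Big\}=\frac\gamma2.\qquad\square$$

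If $n$ coordinates other than $j$ satisfy $a_i\ge a_j$, Erdős's theorem [6] allows $Q=2^{-n}\binom n{\lfloor n/2\rfloor}$. Together with (3.1) and the ordering in Proposition 2.2, this gives

$$1-\frac{\omega_j}{y_j}\ge\Big(\sqrt\alpha-\frac{2^{-n}}{\sqrt5}\binom n{\lfloor n/2\rfloor}\Big)\sqrt q\tag{3.3}$$

whenever $n$ other overlaps are at least $\omega_j$.

### 3.3. Consequences

*Proof of Theorem 1.2.* Gaussian integration by parts gives $\chi=\mathbb E[zf(X)]\le\sqrt q$. So $1=\chi+\sqrt{\alpha q}\le(1+\sqrt\alpha)\sqrt q$. By (3.3) with $n=1$, every varying positive coordinate satisfies

$$y_j-\omega_j\ge c_\alpha y_j>c_\alpha\omega_j.$$

The ascent principle proves the claim for interior segments. For other segments, multiply by $1-\varepsilon$ and let $\varepsilon\to0$. To obtain (1.3), keep one largest coordinate and send the others linearly to zero. □

*Proof of Corollary 1.3.* (a) By [14, (1.8)] and Lemma 2.1, $\Lambda^{\rm R}(m)=\sup\{F(\omega):\omega_1=m\}$. By Theorem 1.2, we may delete all coordinates except the first and the largest of the others. If $m\ge1/2$, the latter is at most $1-m\le m$ in absolute value, and may be deleted as well.

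(b) Let $m_b$ minimize $\Lambda$ on $[0,m_*]$. Every admissible path meets the set

$$\Big\{\omega_1=\max\big(m_b,\ \max_{j\ge2}|\omega_j|\big)\Big\}.$$

If $\omega_1=m_b$ there, then $F(\omega)\le\Lambda(m_b)$ by (1.3). Otherwise two largest coordinates have absolute value $m>m_b$. Three applications of Theorem 1.2 give

$$F(\omega)\le F(m,m)\le F(m_b,m_b)\le\Lambda(m_b).$$

The path along the axes has minimum $\Lambda(m_b)$. □

We also need a bound for small overlaps, valid at every load.

**Lemma 3.3.** *Let $\alpha,T>0$. Then $F$ is nondecreasing along any segment in $\mathcal D$ on which every nonconstant coordinate decreases in absolute value and satisfies $|\omega_j|<\sqrt{3\alpha}\,|\omega|$.*

*Proof.* By Lemma 3.1(b), $1-\vartheta(a_j)\le\min\{1,a_j^2/3\}\le a_j/\sqrt3$. Lemma 3.1(a) then gives

$$\mathbb Ef'(V)-\mathbb Ef'(X)\le(1-\vartheta(a_j))\frac{\omega_j}{y_j}\le\frac{\omega_j}{\sqrt3\,\varsigma}.$$

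By Bessel's inequality, $\sqrt q\ge|\omega|/\varsigma$. So (3.1) is positive, and we conclude as for Theorem 1.2. □

## 4. Excluding mixtures

Throughout this section, $T>0$, and $\omega$ is a local maximum of $F$ on $\mathcal D_n$, with $n\ge2$ and $\omega_1\ge\dots\ge\omega_n>0$. We prove that $\alpha<0.032$.

By Lemma 2.1(a), $\omega$ is interior, so $\omega=y$. With $x=1-\chi\in(0,1)$, equations (2.1) become

$$a_j=\mathbb E[\eta_j\mathcal M(S)]\quad(j\le n),\qquad \alpha=x^2/q.\tag{4.1}$$

### 4.1. Reduction to three patterns

**Lemma 4.1.** *We have $n\ne2$. If $n\ge4$, then $\alpha\le9/320$.*

*Proof.* If $n\ge4$, apply (3.3) to the smallest coordinate and three others. Its left side vanishes, so $\sqrt\alpha\le3/(8\sqrt5)$.

For $n=2$, consider any interior point of $\mathcal D_2$ with $\omega_1>\omega_2>0$. Then $\omega_1\pm\omega_2=\varsigma\mathcal M(a_1\pm a_2)$. Since $\mathcal M(s)/s$ is strictly decreasing,

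$$\frac{\omega_1-\omega_2}{y_1-y_2}>\frac{\omega_1+\omega_2}{y_1+y_2}.$$

This is equivalent to $(\omega-y)\cdot(\omega_2,-\omega_1)>0$. By the ascent principle, $F$ increases strictly along circles centered at the origin, from the diagonal toward the axis. No point with $\omega_1\ge\omega_2>0$ is therefore a local maximum. □

From now on $n=3$, and $a$ denotes the scalar $a_3$. Put

$$p_0=a_1+a_2+a_3,\qquad p_i=p_0-2a_i,$$

so that $p_1\le p_2\le p_3<p_0$, $p_2>0$ and $|p_1|<p_0$.

By (4.1), the odd function $\eta\mapsto\mathcal M(S)-S$ is orthogonal to $\eta_1,\eta_2,\eta_3$. It therefore equals $-c\,\eta_1\eta_2\eta_3$ for some $c$. In other words,

$$\mathcal M(p_0)=p_0-c,\qquad \mathcal M(p_i)=p_i+c\quad(i=1,2,3).\tag{4.2}$$

Strict decrease of $\mathcal M(s)/s$ gives $c/p_3>-c/p_0$, so $c>0$. This rules out $p_1=0$. It also rules out $p_1<0$, since we would then have $-c/|p_1|>-c/p_0$.

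Keeping the first two Hermite coefficients of $f(S+\cdot)$ gives

$$q\ge\mathbb E\mathcal M(S)^2+\mathbb E\mathcal M'(S)^2\ge a_1^2+a_2^2+a_3^2+c^2+(1-x)^2.\tag{4.3}$$

Since $\mathbb Ef'(V)=1$ for $j=3$, Lemma 3.1(a) gives $\chi\ge\vartheta(a)$. Hence

$$a^2\ge\max\{3x,\ell(x)\}.\tag{4.4}$$

We must prove $q>31.25x^2$. If $x\le1/4$, this follows from $q\ge9x$. We assume $x\ge1/4$ below.

### 4.2. Asymmetric mixtures

**Lemma 4.2.** *If $d:=a_1-a_3>0$, then $\alpha<0.032$.*

*Proof.* By (4.2), the mean of $\mathcal M'$ over $[p_1,p_3]$, an interval of length $2d$, is $1$. Write $\mathcal M'(p_1)=s\ge1$ and $\mathcal M'(p_3)=1-w$, with $w\in[0,1]$. As $\mathcal M'$ is positive and decreasing on $[0,\infty)$,

$$\chi\ge\frac s4+\frac{1-w}2.$$

Lemma 3.1 gives $s+1-w\ge2\vartheta(d)\ge2-2d^2/3$. Using the two lower bounds on $s$ in turn, we get

$$w\ge2x-\tfrac12,\qquad d^2\ge\tfrac32(4x-1-w)_+.\tag{4.5}$$

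In particular $x\le3/4$.

Next, $2a-2c=\mathcal M(p_0)-\mathcal M(p_3)\le2a(1-w)$, so $c\ge aw$. By (4.3),

$$q\ge(3+w^2)a^2+2ad+d^2+(1-x)^2.\tag{4.6}$$

We write $\ell=\ell(x)$ and distinguish three cases.

*Case 1: $d\ge0.6a$.* Here $2ad+d^2\ge1.56a^2$, and $w^2\ge2w-1\ge4x-2$. So $q\ge(2.56+4x)\ell+(1-x)^2$, and

$$q-31.25x^2\ge-8.77x^2+8.843x-0.859.$$

This concave polynomial is positive at $1/4$ and at $3/4$.

In the other two cases $d<0.6a$, so that

$$2ad+d^2\ge\tfrac{13}3d^2\ge6.5(4x-1-w)_+.$$

*Case 2: $d<0.6a$ and $x\le1/2$.* Since $\ell\le3.25$ and $0\le4x-1\le1$, we have

$$\ell w^2+6.5(4x-1-w)_+\ge\ell(4x-1)^2\ge\ell(6x-2.0625).$$

So $q\ge(0.9375+6x)\ell+(1-x)^2$, and

$$q-31.25x^2\ge1.97x^2-1.322x+0.319.$$

This polynomial has negative discriminant, and is therefore positive.

*Case 3: $d<0.6a$ and $1/2\le x\le3/4$.* The function $\min\{\ell,3.25\}w^2-6.5w$ is nonincreasing on $[0,1]$. Evaluating it at $w=1$ gives

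$$q-31.25x^2\ge3\ell+\min\{\ell,3.25\}+13(2x-1)+(1-x)^2-31.25x^2.$$

The right side is concave. It exceeds $0.27$ at $x=1/2$ and $2.1$ at $x=3/4$. □

### 4.3. Symmetric mixtures

**Lemma 4.3.** *If $a_1=a_2=a_3=a$, then $\alpha<0.032$.*

*Proof.* Suppose first that $a\le1.09$. Then (4.4) gives $x\le0.3565$. By (4.3),

$$q-31.25x^2\ge-30.25x^2+14.11x-1.178,$$

which is concave and positive at $0.25$ and $0.3565$.

Let now $a\ge1.09$ and $\gamma=0.1788$, so that $\gamma^2<0.032$. Since $x=\mathbb Ef'(V)-\mathbb Ef'(X)$, it suffices to prove

$$\mathbb Ef'(V)-\mathbb Ef'(X)\le\gamma\,\mathbb E|f(X)|.$$

For $r\ge0$ we have $f(r)=\int_0^\infty\min\{r,t\}\,(-f''(t))\,dt$. So it is enough to show that, for all $t>0$,

$$D(t):=\mathbb P(|V|<t)-\mathbb P(|X|<t)\le\gamma\,\mathbb E\min\{|X|,t\}.\tag{4.7}$$

Here $|S|$ equals $a$ with probability $3/4$ and $3a$ with probability $1/4$. Also $V=V_0+z$, where $V_0$ has density $(\mathbf 1_{[-a,a]}+\mathbf 1_{[-3a,3a]})/(8a)$. In particular, the density of $|V|$ is at most $\mathsf G(a)/(2a)$.

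*Step 1: $a\ge2.8$.* Then $\mathbb P(|V|<t)\le\gamma t$. Hence

$$D(t)\le\mathbb P(|V|<t)\,\mathbb P(|X|\ge t)\le\gamma t\,\mathbb P(|X|\ge t),$$

which implies (4.7). We assume $a\le2.8$ from now on.

*Step 2: $t\ge a$.* Integration by parts gives $D(t)=\int_0^{3a}C(r)\nu(r)\,dr$, where

$$\nu(r)=\mathsf g(r-t)-\mathsf g(r+t)\in[0,\mathsf g(0)],\qquad C(r)=\mathbb P(|V_0|\le r)-\mathbb P(|S|\le r).$$

Explicitly, $C(r)=r/(2a)$ on $(0,a)$, and $C(r)=(r-2a)/(4a)$ on $(a,3a)$.

For $0<r<a$, the assumption $t\ge a$ gives $\nu(a+r)\ge\nu(a-r)$. Pairing these two points,

$$C(a-r)\nu(a-r)+C(a+r)\nu(a+r)\le\frac{a-r}{4a}\,\mathsf g(0).$$

So $(0,2a)$ contributes at most $\mathsf g(0)a/8$, and so does $(2a,3a)$. Thus $D(t)\le a/10$.

On the other hand, $\mathbb E\min\{|X|,t\}\ge\mathbb E\min\{a+z,a\}\ge a-0.4$. Since $\gamma(a-0.4)\ge a/10$ for $a\ge1$, (4.7) follows.

*Step 3: $t\le a$.* Let $\rho_b(r)=\mathsf g(r-b)+\mathsf g(r+b)$ be the density of $|b+z|$, and put

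$$k_b(r)=\rho_b(r)-\gamma\int_0^r\rho_b.$$

Both sides of (4.7) vanish at $t=0$. Comparing their derivatives, it suffices to prove

$$\frac{\mathsf G(a)}{2a}-\gamma\le\frac34k_a(r)+\frac14k_{3a}(r)\qquad(0\le r\le a).\tag{4.8}$$

The logarithmic derivative of $\rho_b$ is $j_b(r)=b\tanh(br)-r$, which is concave and vanishes at $0$. As $j_{3a}(a)\ge0$, the density $\rho_{3a}$ increases on $[0,a]$. So $k_{3a}(r)\ge(1-\gamma r)\rho_{3a}(r)\ge0$.

Since $k_a'=\rho_a(j_a-\gamma)$ is negative at $0$, the minimum of $k_a$ on $[0,a]$ is attained either at $a$, or at a point $r_1$ with $j_a(r_1)=\gamma$ and $j_a'(r_1)\ge0$.

In the first case, $k_a(a)\ge\mathsf g(0)-\gamma/2>0.309$. The right side of (4.8) then exceeds $0.23$. The left side is at most $\mathsf G(1.09)/2.18-\gamma<0.22$.

In the second case, $\cosh(ar_1)\le a$, so $r_1\le\max_{b\ge1}b^{-1}\operatorname{arccosh}b<0.663$. Moreover, $\rho_a$ increases on $[0,r_1]$. Hence

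$$\tfrac34k_a(r_1)\ge\tfrac32(1-0.663\gamma)\,\mathsf g(a)\ge1.322\,\mathsf g(a).$$

It remains to check that

$$\psi(a):=\frac{\mathsf G(a)}{2a}-1.322\,\mathsf g(a)\le\gamma\qquad(a\ge1.09).$$

The derivative $\psi'$ has the sign of $L-\mathsf G$, where $L(a)=(a+2.644a^3)\mathsf g(a)$ is log-concave on $[1,\infty)$. The table gives

$$L(1.09)>0.994,\qquad L(2.28)>0.996,\qquad L(2.29)<0.987.$$

Therefore $L>\mathsf G$ on $[1.09,2.28]$, and $L<\mathsf G$ on $[2.29,\infty)$. The maximum of $\psi$ lies in $[2.28,2.29]$, where

$$\psi\le\frac{\mathsf G(2.28)}{4.56}-1.322\,\mathsf g(2.29)<0.1786.\qquad\square$$

## 5. A mixture well below load 0.029

In this section, we show that $F$ has a local maximum near the majority vote, and then prove the main theorem.

For $\omega\in\mathcal D_3$ and $\{i,j,l\}=\{1,2,3\}$, put $d_i=1-\omega_j-\omega_l\ge0$. Let

$$d_*=1-\mathsf G(2.4)<0.0082,\qquad K=\{\omega\in\mathcal D_3:\ d_1,d_2,d_3\le d_*\}.$$

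The set $K$ is compact and convex, and contains interior points of $\mathcal D_3$. The coordinates of its points are within $3d_*/2<0.013$ of $1/2$.

**Proposition 5.1.** *Let $0<\alpha\le0.029$. For small $T$, every maximizer of $F$ on $K$ has $d_1,d_2,d_3<d_*$.*

*Proof.* Let $\omega$ be a maximizer. It is interior to $\mathcal D_3$ by Lemma 2.1(a). Suppose that $d_3=d_*$, and put $\Delta=(d_*-d_1)+(d_*-d_2)\ge0$. Here we use unnormalized fields:

$$m(x)=\partial_x\phi(0,\beta x),\qquad h_0=y_1+y_2+y_3,\qquad h_i=h_0-2y_i,\qquad t_i=m(h_i).$$

*A lower bound on $h_3$.* The direction $(1,1,-1)$ lowers $d_3$ and preserves $d_1$ and $d_2$. Maximality and (2.1) give

$$h_3\ge\omega_1+\omega_2-\omega_3=\frac{1-d_*}2-\frac\Delta2\ge0.4959-\frac\Delta2.\tag{5.1}$$

*The field $h_3$ in units of the noise.* The second identity in (2.1) reads

$$(1-t_0)+(1-t_i)=2d_i\qquad(i=1,2,3).$$

So all four $t_i$ are at least $1-2d_*=2\mathsf G(2.4)-1$. By Jensen's inequality, $\sqrt{q_0}\ge0.9836$. The upper bound in (2.2) gives $h_i\ge2.4\varsigma$, and therefore $h_0=h_1+h_2+h_3\ge7\bar\varsigma$.

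By (2.1), $\bar\varsigma=\sqrt\alpha/(1-\chi)\ge\sqrt\alpha$. The lower bound in (2.2) then gives

$$m(x)\ge2\mathsf G(x/\bar\varsigma)-1-T/\sqrt\alpha\qquad(x\ge0).$$

For small $T$, it follows first that $1-t_0\le10^{-6}$. Hence $t_3\le2\mathsf G(2.4)-1+10^{-6}$, and then

$$h_3\le2.401\,\bar\varsigma.\tag{5.2}$$

*A bound on the noise.* We argue as in [14, Lemma 5.17(e)]. Since $|\varsigma f|\le1$, for every $h$ and $b\ge0$,

$$\varsigma m'(h)+b\,m(h)=\mathbb E\big[(z+b)\,\varsigma f(h/\varsigma+z)\big]\le\mathbb E|z+b|.$$

That is,

$$\varsigma m'(h)\le2\mathsf g(b)-2b(1-\mathsf G(b))+b(1-m(h)).$$

The choice $b=2.4$ gives $\varsigma m'(h_i)\le2\mathsf g(2.4)-4.8(d_*-d_i)$ for $i=1,2,3$. The choice $b=5$ gives $\varsigma m'(h_0)\le10^{-5}$. Averaging the four bounds, we obtain $\varsigma\chi\le0.0336-1.2\Delta$. By (2.1),

$$\bar\varsigma=\sqrt\alpha+\frac{\varsigma\chi}{\sqrt{q_0}}\le0.1703+0.0342-1.2\Delta.$$

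With (5.2), this gives $h_3\le0.492-2.8\Delta$, which contradicts (5.1). □

*Proof of Theorem 1.4.* (b) Proposition 5.1 gives a local maximum $\omega$ of $F$ on $\mathcal D_3$. Let $\omega'\in\mathcal D$ be close to $\omega$ in $\|\cdot\|_\infty$. By Lemma 3.3,

$$F(\omega')\le F(\omega'_1,\omega'_2,\omega'_3)\le F(\omega).$$

So $\omega$ is a well.

(c) After permuting coordinates and changing signs, a spurious well is a local maximum of the kind considered in Section 4. Lemma 4.1 applies.

(a) Lemmas 4.1, 4.2 and 4.3 exclude spurious wells. A well on an axis corresponds to a local maximum of $\Lambda$. Conversely, a local maximum $m>0$ of $\Lambda$ gives wells $\pm m\mathsf e_\mu$, by Lemma 3.3, as in (b).

It remains to consider the origin. If $\omega$ has more than $\max\{1,1/(3\alpha)\}$ nonzero coordinates, Lemma 3.3 allows us to delete a smallest one without decreasing $F$. Iterating, we obtain $\tilde\omega$ with $F(\omega)\le F(\tilde\omega)$ and $|\tilde\omega|\le C_\alpha\|\omega\|_\infty$. By [14, Theorem 4.9(d)], $0$ is a local maximum of $\Lambda$. So for small $\|\omega\|_\infty$, (1.4) gives

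$$F(\omega)\le\Lambda(|\tilde\omega|)\le\Lambda(0)=F(0).$$

(d) By Subsection 2.1 and Lemma 2.1, $F/\beta\to e$ uniformly. Suppose that $\omega\in\mathcal D_k$ is a strict local maximum of $e$ with at least two nonzero coordinates. The maximizers of $F$ on a small closed ball of $\mathcal D_k$ around $\omega$ converge to $\omega$ as $\beta\to\infty$. For large $\beta$, they are local maxima on $\mathcal D_k$ with at least two nonzero coordinates. Section 4 then gives $\alpha<0.032$. □

## Use of AI

This paper was written by an AI system. The numerical steps use the table in Subsection 3.1 and elementary estimates, and were not checked by machine. The computer-assisted zero-temperature bounds of [14] are needed only for the remark after Theorem 1.4.

## References

1. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306, 2026.
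2. D. J. Amit, H. Gutfreund, and H. Sompolinsky, *Spin-glass models of neural networks*, Phys. Rev. A **32** (1985), 1007–1018.
3. D. J. Amit, H. Gutfreund, and H. Sompolinsky, *Statistical mechanics of neural networks near saturation*, Ann. Physics **173** (1987), 30–67.
4. A. Auffinger and W.-K. Chen, *The Parisi formula has a unique minimizer*, Comm. Math. Phys. **335** (2015), 1429–1444.
5. A. Bovier and V. Gayrard, *The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution*, Probab. Theory Related Fields **107** (1997), 61–98.
6. P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc. **51** (1945), 898–902.
7. V. Gayrard, *Mixed memories in Hopfield networks*, preprint, 2025.
8. L. Goldstein and G. Reinert, *Stein's method and the zero bias transformation with application to simple random sampling*, Ann. Appl. Probab. **7** (1997), 935–952.
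9. J. J. Hopfield, *Neural networks and physical systems with emergent collective computational abilities*, Proc. Natl. Acad. Sci. USA **79** (1982), 2554–2558.
10. J. J. Hopfield, D. I. Feinstein, and R. G. Palmer, *'Unlearning' has a stabilizing effect in collective memories*, Nature **304** (1983), 158–159.
11. A. Jagannath and I. Tobasco, *A dynamic programming approach to the Parisi functional*, Proc. Amer. Math. Soc. **144** (2016), 3135–3150.
12. C. M. Newman, *Memory capacity in neural network models: rigorous lower bounds*, Neural Networks **1** (1988), 223–238.
13. M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.
14. Y. Zhou, *The critical capacity of the Hopfield model*, hexagon:2611.00105v1, 2026.
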